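\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem*{notation}{Notation}

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Estimation for jump-diffusions under small noise asymptotics:\\ the exact range of the jump intensity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic differential equation with small Wiener and compound Poisson noises is observed at $n$ times, and its jump intensity $\lambda$ diverges. Kobayashi and Shimizu proved consistency and asymptotic normality of a threshold estimator for $\lambda=o(\sqrt n)$, assuming also a lower bound on the noise level and a bound on the number of small jumps. We remove these two conditions, treat $\lambda$ as unknown, and determine how large it may be. A mixture quasi-likelihood estimator is asymptotically normal and efficient, at the same rates, whenever $\lambda/n$ has a finite limit. These rates are unattainable if $\lambda/n\to\infty$, and the previously known limit law is attainable exactly when $\lambda=o(n)$. The same estimator stays consistent up to the threshold $\lambda\sim\tau n\log n$, where $\tau\in[3/4,1]$ is an explicit functional of the jump law. Above the threshold no consistent estimator exists.
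\end{abstract}

\noindent\textbf{MSC (2020)} Primary 62M05; Secondary 62F12, 60J74.

\noindent\textbf{Keywords} small noise asymptotics, discrete observations, diverging intensity, local asymptotic normality, Hellinger distance.

\section{Introduction}

We study the stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
dX_t=a(X_t,\mu)\,dt+\eps b(X_t,\sigma)\,dW_t+\eps c(X_{t-},\alpha)\,dZ_t,\qquad X_0=x_0\in\R,
\end{equation}
on $[0,1]$. Here $W$ is a Wiener process, and $Z$ is an independent compound Poisson process with intensity $\lambda$ and jump size density $f_\alpha$. The noise level $\eps>0$ is known. The parameter $\theta=(\mu,\sigma,\alpha)$ ranges over $\Theta=\bar\Theta_1\times\bar\Theta_2\times\bar\Theta_3$, where $\Theta_i\subset\R^{d_i}$ is bounded, open and convex, and $d=d_1+d_2+d_3$. The true value $\theta_0=(\mu_0,\sigma_0,\alpha_0)$ is an interior point. The data are $X_{t_0},\dots,X_{t_n}$ with $t_k=k/n$. As $n\to\infty$, the level $\eps=\eps_n$ tends to zero and the true intensity $\lambda_n$ tends to infinity.

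Most work on small L\'evy noise concerns the drift (see, e.g., \cite{LSS,Sh}). Kobayashi and Shimizu \cite{KS} let the intensity diverge so that $\alpha$ can be estimated as well. They adapted the threshold method of Shimizu and Yoshida \cite{SY}, and showed in their Theorems 3.1 and 3.2 that the resulting estimator is consistent and satisfies
\begin{equation}\label{eq:KSlaw}
\big(\eps^{-1}(\hat\mu-\mu_0),\ \sqrt n(\hat\sigma-\sigma_0),\ \sqrt{\lambda_n}(\hat\alpha-\alpha_0)\big)\overset{d}\longrightarrow\mathcal N(0,I_{\theta_0}^{-1}),\qquad I_{\theta_0}=\diag(I_1,I_2,I_3),
\end{equation}
provided that
\begin{equation}\label{eq:KScond}
\frac{\lambda_n^2}{n}\to0,\qquad \eps\lambda_n\to0,\qquad \lim\frac1{\eps^2n}<\infty,\qquad \lambda_n\int_{|z|\le Cn^{-\rho}}f_{\alpha_0}(z)\,dz\to0,
\end{equation}
where $\rho<1/2$ is the exponent of the threshold. As far as we know, this is the best available result for the model, and no lower bound has been established. The first and last conditions in \eqref{eq:KScond} are there so that no sampling interval contains two jumps and no jump escapes the filter.

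This paper finds the range of intensities in which each of the two conclusions is possible. We give up classifying the increments and maximize a Poisson mixture contrast, jointly in $\theta$ and $\lambda$. The last two conditions in \eqref{eq:KScond} then disappear, and the second is relaxed. The first is replaced as follows.
\begin{itemize}
\item If $\lambda_n/n\to0$, then \eqref{eq:KSlaw} holds, and the covariance there is optimal.
\item If $\lambda_n/n\to\bar\kappa\in(0,\infty)$, the estimator is still efficient at the same rates. The matrices $I_1$ and $I_2$ are multiplied by $e^{-\bar\kappa}$, and $I_3$ is replaced by a compound Poisson information.
\item If $\lambda_n/n\to\infty$, no regular estimator has these rates.
\item Consistency survives up to $\lambda_n\sim\tau n\log n$, and fails for every estimator beyond this point. For instance, $\tau=3/4$ for centered normal jumps and $\tau=1$ for positive jumps.
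\end{itemize}

Several related results concern other models. For ergodic jump-diffusions with a fixed intensity, threshold estimators are studied in \cite{SY,OY,AG}, and Ogihara and Uehara \cite{OU} prove local asymptotic normality (LAN). In those papers, and in the information calculations of A\"\i t-Sahalia and Jacod \cite{AJ}, the expected number of compound Poisson jumps per interval tends to zero. Duval and Hoffmann \cite{DH} let this number tend to any limit in $[0,\infty]$ for a pure compound Poisson process with jumps $\pm1$ and unknown intensity. Our division according to $\lim\lambda_n/n$ follows theirs. For small diffusions without jumps, Gloter and S{\o}rensen \cite{GS} and Guy, Lar\'edo and Vergu \cite{GLV} use the deterministic flow to weaken the conditions linking $\eps$ and $n$ in \cite{SU}, and we borrow this idea. Poisson mixtures as laws of increments go back at least to Press \cite{Pr}.

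Our proof first replaces the data, in total variation, by an explicit Markov chain. Transferring LAN from an approximating model is the strategy of \cite{OU}, and comparisons between small diffusions and autoregressions appear in \cite{MN,Ma}. We then use the likelihood ratio method of Ibragimov and Has'minskii \cite{IH} and a conditioning argument in the spirit of Le Cam and Yang \cite{LY}. The main new steps are the approximation in Lemma \ref{lem:tv}, which allows many jumps per interval, and the Hellinger bounds in Lemmas \ref{lem:low1} to \ref{lem:up}.

Section \ref{sec:assump} lists the assumptions and notations. The estimator and the theorems are in Section \ref{sec:main}, and the proofs are in Section \ref{sec:proofs}. Section \ref{sec:ex} treats particular jump laws. Three general lemmas are collected in the Appendix.

\section{Assumptions and notations}\label{sec:assump}

\begin{notation}
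All limits are taken as $n\to\infty$.
\begin{enumerate}[label=(N\arabic*)]
\item Put $h=1/n$. A generic parameter is $\vartheta=(\theta,\lambda)\in\Theta\times[1,n^2]$, and the true one is $\vartheta_0=(\theta_0,\lambda_n)$. We write $\kappa=\lambda h$ and $\kappa_n=\lambda_nh$. The law of the data is $P_\vartheta$.
\item Put $g_{x,\alpha}(y)=c(x,\alpha)^{-1}f_\alpha(y/c(x,\alpha))$, and $\psi(x,y,\alpha)=\log g_{x,\alpha}(y)$ where $g_{x,\alpha}(y)>0$.
\item $\Phi_t(x,\mu)$ solves $\partial_t\Phi_t=a(\Phi_t,\mu)$ with $\Phi_0=x$. The density of $\mathcal N(0,v)$ is $\varphi_v$.
\item $\|P-Q\|=\sup_B|P(B)-Q(B)|$ and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\|P-Q\|\le H(P,Q)$. For a vector $v$, $v^{\otimes2}=vv^T$.
\end{enumerate}
\end{notation}

\begin{assumption}[Asymptotics]\label{A1}
For some $\gamma\in\R$,
\[
\lambda_n\to\infty,\qquad \lambda_n/n^2\to0,\qquad \eps^2\lambda_n(1+\kappa_n^2)\to0,\qquad \eps\lambda_n\int zf_{\alpha_0}(z)\,dz\to\gamma .
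\]
\end{assumption}

The limiting path $(x_t)_{t\in[0,1]}$ starts at $x_0$ and solves $\dot x_t=a(x_t,\mu_0)+\gamma c(x_t,\alpha_0)$.

\begin{assumption}[Coefficients]\label{A2}
For each $\theta$, the functions $a,b,c$ are Lipschitz in $x\in\R$. There is a compact interval $K$, containing the limiting path in its interior, such that on $K\times\Theta$ the functions $a,b,c$ are Lipschitz, $b$ and $c$ are positive, and $\partial_\mu a$ and $\partial_\sigma b$ exist and are continuous.
\end{assumption}

\begin{assumption}[Jump size density]\label{A3}
Let $D_+$ be $\R$ or $(0,\infty)$. Every $f_\alpha$ is positive and $C^1$ on $D_+$, and vanishes elsewhere. For each $y\in D_+$, the functions $\psi$ and $\partial_\alpha\psi$ are continuous in $(x,\alpha)\in K\times\bar\Theta_3$. For some $r>d+1$,
\[
\sup_{\alpha}\int_{D_+} z^2\Big(1+\Big|\frac{f_\alpha'(z)}{f_\alpha(z)}\Big|^2\Big)f_\alpha(z)\,dz<\infty,\qquad
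\sup_{x\in K,\,\alpha}\int_{D_+}|\partial_\alpha\psi(x,y,\alpha)|^r g_{x,\alpha}(y)\,dy<\infty .
\]
\end{assumption}

\begin{assumption}[Identifiability]\label{A4}
If $\mu\ne\mu_0$, then $a(x_t,\mu)\ne a(x_t,\mu_0)$ for some $t$. The corresponding statements hold for $b(x_t,\sigma)$ and for the density $g_{x_t,\alpha}$. The following matrices are positive definite:
\begin{gather*}
I_1=\int_0^1\frac{\partial_\mu a(x_t,\mu_0)^{\otimes2}}{b(x_t,\sigma_0)^2}\,dt,\qquad
I_2=2\int_0^1\frac{\partial_\sigma b(x_t,\sigma_0)^{\otimes2}}{b(x_t,\sigma_0)^2}\,dt,\\
I_3=\int_0^1\!\int_{D_+}\partial_\alpha\psi(x_t,y,\alpha_0)^{\otimes2}g_{x_t,\alpha_0}(y)\,dy\,dt .
\end{gather*}
\end{assumption}

\begin{assumption}[Used only for Theorem \ref{thm:cons}]\label{A5}
The total variation of $f_\alpha$ on $\R$ is bounded in $\alpha$. If $D_+=\R$, then for each $\alpha$ there is $\delta>0$ with $\int e^{\delta|z|}f_\alpha(z)\,dz<\infty$.
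\end{assumption}

\begin{remark}
Assumption \ref{A1} holds whenever $\lambda_n\to\infty$, $\lambda_n=o(n^2)$ and $\eps\lambda_n$ has a finite limit. In particular it holds under \eqref{eq:KScond}, with $\gamma=0$. It puts no lower bound on $\eps$. For $\lambda_n=O(n)$, its conditions on $\eps$ say only that the mean of $\eps Z_1$ converges and its variance vanishes.
\end{remark}

\begin{remark}
Our regularity conditions and those of \cite{KS} are not nested. We use one derivative in $\theta$ instead of two, and two moments of the jumps instead of all. On the other hand, the bounds in Assumptions \ref{A2}, \ref{A3} and \ref{A5} are required on the whole parameter set, and they include an $r$-th moment of the score. All five families of jump laws treated in \cite{KS} are covered; see Section \ref{sec:ex}.
\end{remark}

\begin{notation}
Two more definitions are needed for the limit laws.
\begin{enumerate}[label=(N\arabic*),start=5]
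\item The local parameter is
\[
u=(u_1,u_2,u_3,u_4)=\big(\eps^{-1}(\mu-\mu_0),\ \sqrt n(\sigma-\sigma_0),\ \sqrt{\lambda_n}(\alpha-\alpha_0),\ 2(\sqrt\lambda-\sqrt{\lambda_n})\big).
\]
We write $\vartheta=\vartheta_n(u)$. The range $\mathcal U_n\subset\R^{d+1}$ of $u$ is compact and convex, and it contains any given ball for large $n$.
\item For $\kappa\ge0$ and $g=g_{x,\alpha_0}$, put
\[
q=e^{-\kappa}\sum_{j\ge1}\frac{\kappa^{j-1}}{j!}\,g^{*j},\qquad
\dot q=e^{-\kappa}\sum_{j\ge1}\frac{\kappa^{j-1}}{j!}\begin{pmatrix} j\,(\partial_\alpha g)*g^{*(j-1)}\\ (j-\kappa)\,g^{*j}\end{pmatrix},
\]
where $g^{*0}$ is the unit mass at zero. Define
\[
J(x,\kappa)=\int_{D_+}\frac{\dot q^{\otimes2}}{q}\,dy+\kappa e^{-\kappa}\diag(0,\dots,0,1),\qquad
I(\kappa)=\diag\Big(e^{-\kappa}I_1,\ e^{-\kappa}I_2,\ \int_0^1J(x_t,\kappa)\,dt\Big).
\]
In particular $I(0)=\diag(I_{\theta_0},1)$.
\end{enumerate}
\end{notation}

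\section{Main results}\label{sec:main}

Our contrast function is
\[
\Psi_n(\vartheta)=\sum_{k=1}^n\log p_\vartheta\Big(X_{t_{k-1}},\frac{X_{t_k}-\Phi_h(X_{t_{k-1}},\mu)}{\eps}\Big),\qquad
p_\vartheta(x,\cdot)=e^{-\kappa}\sum_{j\ge0}\frac{\kappa^j}{j!}\,\varphi_{hb(x,\sigma)^2}*g_{x,\alpha}^{*j}.
\]
It contains no threshold. The estimator is any measurable choice of
\[
(\hat\theta_n,\hat\lambda_n)\in\argmax_{\vartheta\in\Theta\times[1,n^2]}\Psi_n(\vartheta),
\]
and $\hat u_n$ denotes its local parameter. With probability tending to one, $\Psi_n$ is well defined and continuous, so a maximizer exists. On the remaining event the estimator is arbitrary.

\begin{theorem}\label{thm:cons}
Under Assumptions \ref{A1} to \ref{A5}, put
\[
M_*=\inf_{t\in\R}\int e^{tz}f_{\alpha_0}(z)\,dz\in[0,1],\qquad \tau=\min\Big\{1,\frac{3}{2(1+M_*)}\Big\}.
\]
\begin{enumerate}[label=\rm(\roman*)]
\item If $\limsup\lambda_n/(n\log n)<\tau$, then $\hat\theta_n\overset p\to\theta_0$ and $\hat\lambda_n/\lambda_n\overset p\to1$.
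\item If $\liminf\lambda_n/(n\log n)>\tau$, then $\|P_{(\mu_0,\sigma,\alpha_0,\lambda_n)}-P_{\vartheta_0}\|\to0$ for every $\sigma\in\bar\Theta_2$. Hence no estimator is consistent at two different values of $\sigma$, even if $\mu_0$, $\alpha_0$ and $\lambda_n$ are known.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:an}
Under Assumptions \ref{A1} to \ref{A4}, let $\lambda_n/n\to\bar\kappa\in[0,\infty)$. Then $I(\bar\kappa)$ is positive definite, and
\[
\begin{pmatrix}\eps^{-1}(\hat\mu_n-\mu_0)\\ \sqrt n(\hat\sigma_n-\sigma_0)\\ \sqrt{\lambda_n}(\hat\alpha_n-\alpha_0)\\ \lambda_n^{-1/2}(\hat\lambda_n-\lambda_n)\end{pmatrix}
\overset d\longrightarrow\mathcal N\big(0,I(\bar\kappa)^{-1}\big).
\]
Moreover, for every fixed $u$, $\hat u_n-u$ has the same limit law under $P_{\vartheta_n(u)}$.
\end{theorem}

The next theorem concerns the exact likelihood of the data. With H\'ajek's convolution theorem \cite[Chapter II]{IH}, its first part shows that the estimator is asymptotically efficient.

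\begin{theorem}\label{thm:lan}
Under Assumptions \ref{A1} to \ref{A4}, let $\lambda_n/n\to\bar\kappa\in[0,\infty]$.
\begin{enumerate}[label=\rm(\roman*)]
\item If $\bar\kappa<\infty$, there are statistics $\Delta_n$ such that, under $P_{\vartheta_0}$ and for every $u\in\R^{d+1}$,
\[
\log\frac{dP_{\vartheta_n(u)}}{dP_{\vartheta_0}}=u\cdot\Delta_n-\tfrac12u^TI(\bar\kappa)u+o_p(1),\qquad \Delta_n\overset d\longrightarrow\mathcal N(0,I(\bar\kappa)).
\]
\item If $\bar\kappa=\infty$, then $\|P_{\vartheta_n(u)}-P_{\vartheta_0}\|\to0$ for every $u=(u_1,u_2,0,0)$.
\end{enumerate}
\end{theorem}

Call an estimator of $\theta$ \emph{regular} if its error, normalized as in \eqref{eq:KSlaw}, has one and the same limit law under all the sequences $P_{\vartheta_n(u)}$ with $u_4=0$. Such an estimator may use the value of $\lambda_n$.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:lan}, a regular estimator exists if and only if $\bar\kappa<\infty$. A regular estimator with limit law $\mathcal N(0,I_{\theta_0}^{-1})$ exists if and only if $\bar\kappa=0$.
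\end{corollary}

\begin{remark}
The value of $\tau$ has a simple interpretation. About $ne^{-\kappa_n}$ intervals are free of jumps, and their residuals lie in a window of width $n^{-1/2}$. Roughly $n^{1/2}e^{-(1-M_*)\kappa_n}$ other residuals fall in the same window, because their jumps nearly cancel. To learn $\sigma$, the first number must diverge and must dominate the square root of the second. We do not treat the boundary case $\lambda_n/(n\log n)\to\tau$, nor the exact rates for $n\ll\lambda_n<\tau n\log n$.
\end{remark}

\section{Proofs}\label{sec:proofs}

Assumptions \ref{A1} to \ref{A4} are in force throughout, and $n$ is so large that $\eps\le1\le\lambda_n\le n^2$. Constants $C$ do not depend on $n$, $x$ or $\vartheta$. In $a,b,c$ we replace $x$ by its nearest point in $K$; Lemma \ref{lem:path} shows that this does not affect the theorems. The coefficients are then bounded and Lipschitz, and $b,c$ are bounded away from zero.

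By Gronwall's inequality, $x\mapsto\Phi_t(x,\mu)$ is Lipschitz with derivative in $[e^{-Ct},e^{Ct}]$ a.e., and $|\Phi_t(x,\mu)-\Phi_t(x,\mu')|\le Ct|\mu-\mu'|$. Inserting this in the flow equation and using the uniform continuity of $\partial_\mu a$, we get, uniformly in $x,\mu,\mu'$,
\begin{equation}\label{eq:flow}
\Phi_h(x,\mu)-\Phi_h(x,\mu')=h\{a(x,\mu)-a(x,\mu')\}+o(h)|\mu-\mu'| .
\end{equation}
By Scheff\'e's lemma and Lemma \ref{lem:A3}, both $\sqrt{g_{x,\alpha}}$ and $\partial_\alpha\psi\sqrt{g_{x,\alpha}}$ are continuous maps of $(x,\alpha)$ into $L^2$. Consequently $\alpha\mapsto\sqrt{g_{x,\alpha}}\in L^2$ and $\alpha\mapsto g_{x,\alpha}\in L^1$ are continuously differentiable, uniformly in $x$. Also $\int\partial_\alpha g_{x,\alpha}=0$, and the family $\{g_{x,\alpha}\}$ is compact in $L^1$.

Let $Q_\vartheta$ be the law of the Markov chain started at $x_0$ with
\[
X_{t_k}=\Phi_h(X_{t_{k-1}},\mu)+\eps b(X_{t_{k-1}},\sigma)(W_{t_k}-W_{t_{k-1}})+\eps c(X_{t_{k-1}},\alpha)(Z_{t_k}-Z_{t_{k-1}}).
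\]
Its likelihood ratio is
\[
L_n(u):=dQ_{\vartheta_n(u)}/dQ_{\vartheta_0}=\exp\{\Psi_n(\vartheta_n(u))-\Psi_n(\vartheta_0)\}.
\]
Put $Y_k=\eps^{-1}\{X_{t_k}-\Phi_h(X_{t_{k-1}},\mu_0)\}$. Under $Q_\vartheta$ and given $X_{t_{k-1}}=x$, the law $Q_{\vartheta,x}$ of $Y_k$ is that of
\begin{equation}\label{eq:Y}
Y=\sqrt h\,(s+\beta\xi)+S,\qquad S=\sum_{i=1}^NU_i,\qquad s=\frac{\Phi_h(x,\mu)-\Phi_h(x,\mu_0)}{\eps\sqrt h},\qquad\beta=b(x,\sigma).
\end{equation}
Here $\xi\sim\mathcal N(0,1)$, $N\sim\mathrm{Poisson}(\kappa)$ and $U_i\sim g_{x,\alpha}$ are independent. We call $(s+\beta\xi,N,U_1,\dots,U_N)$ the \emph{complete data}. Finally, put
\begin{gather*}
\beta_0=b(x,\sigma_0),\qquad H(x)=H(Q_{\vartheta,x},Q_{\vartheta_0,x}),\qquad \bar H^2=\frac1n\sum_{k=1}^nH(X_{t_{k-1}})^2,\\
G_n=\Big\{\max_k|X_{t_k}-x_{t_k}|\le\delta_n\Big\},
\end{gather*}
where the sequence $\delta_n\to0$ will be chosen after Lemma \ref{lem:path}.

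\subsection{Inequalities}

\begin{lemma}\label{lem:tv}
For every $\vartheta$, $\ \|P_\vartheta-Q_\vartheta\|\le C\{h+\lambda h^2+\eps^2\lambda(1+\kappa^2)\}^{1/3}$.
\end{lemma}

\begin{proof}
We drop the parameters and condition on the jump times. Consider one sampling interval, translated to $[0,h]$, with initial value $x$ and $N$ jumps. The process
\[
\Upsilon_t=\eps^{-1}\{\Phi_{h-t}(X_t)-\Phi_h(x)\}
\]
starts at zero, and $X_h=\Phi_h(x)+\eps\Upsilon_h$. Record its $2N+1$ successive increments over the jump-free stretches and at the jumps. The recorded increments determine $X$ at the end of each step. We compare each increment, given the earlier ones, with $\mathcal N(0,l\,b(x)^2)$ for a stretch of length $l$, and with $g_x$ for a jump. If all increments followed these comparison laws, the reconstructed observations would have law $Q_\vartheta$.

Take a jump at time $t$ from the position $z$. The increment is $c(x)T(V)$, where $V\sim f_\alpha$ and
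\[
T(v)=\frac{\Phi_{h-t}(z+\eps c(z)v)-\Phi_{h-t}(z)}{\eps c(x)} .
\]
We have $T(0)=0$, $C^{-1}\le T'\le C$ and $|T'-1|\le C(h+|z-x|)$. By Lemma \ref{lem:A2} with $j=0$, the Hellinger distance to $g_x$ is at most $C(h+|z-x|)$.

Take next a stretch $[t,t+l)$ starting from $z$. Let $F'=1/b$, and put $R_v=\eps^{-1}\{F(X_{t+v})-F(\Phi_v(z))\}$ for $v<l$, with $R_l$ defined by continuity. It\^o's formula applies because $F'$ is Lipschitz. It shows that $R$ is a Wiener process plus the drift
\[
\eps^{-1}\{(a/b)(X_{t+v})-(a/b)(\Phi_v(z))\}-\tfrac12\eps b'(X_{t+v}),
\]
whose modulus is at most $C(|R_v|+\eps)$. Thus $ER_v^2\le Cv$. By Girsanov's theorem, the Kullback--Leibler divergence of the law of $R_l/\sqrt l$ from $\mathcal N(0,1)$ is at most $C(h^2+\eps^2h)$. The squared Hellinger distance obeys the same bound. The increment of $\Upsilon$ equals $\sqrt l\,b(x)T(R_l/\sqrt l)$, where now
\[
T(v)=\frac{\Phi_{h-t-l}\big(F^{-1}(F(\Phi_l(z))+\eps\sqrt l\,v)\big)-\Phi_{h-t}(z)}{\eps\sqrt l\,b(x)} .
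\]
Again $T(0)=0$ and $C^{-1}\le T'\le C$, and $|T'(v)-1|\le C(h+|z-x|+\eps\sqrt h|v|)$. We apply Lemma \ref{lem:A2} to the normal density, with $j=1$.

In both cases the conditional squared Hellinger distance is at most $C(h^2+\eps^2h+|z-x|^2)$. Given the jump times, $E\sup_{t\le h}|X_t-x|^2\le C(h^2+\eps^2h+\eps^2N^2)$. The sum of the squared distances over all steps of all intervals therefore has mean at most
\[
Cn\,E[(1+N)(h^2+\eps^2h+\eps^2N^2)]\le C\{h+\lambda h^2+\eps^2\lambda(1+\kappa^2)\}=:m .
\]
Apply Lemma \ref{lem:A1}(ii) with $\delta=m^{2/3}$, average over the jump times, and use Markov's inequality.
\end{proof}

To separate the jump parameters, we use
\begin{gather*}
d_*=|\kappa-\kappa_n|+\kappa_n|\alpha-\alpha_0|,\qquad
D_x(\omega)=\int(e^{i\omega y}-1)(\kappa g_{x,\alpha}-\kappa_ng_{x,\alpha_0})(y)\,dy,\\
D^T(x)=\sup_{0\le\omega\le T}|D_x(\omega)-2D_x(\omega/2)| .
\end{gather*}
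Note that $|D_x(\omega)|\le Cd_*$.

\begin{lemma}\label{lem:sep}
There are $T>0$ and $C$ with the following property. For large $n$, on $G_n$ and for every $\vartheta$, each of the inequalities
\[
\text{\rm(a)}\ \ \sqrt h\,|u_1|\le C|s|,\qquad \text{\rm(b)}\ \ |\sigma-\sigma_0|\le C|\beta-\beta_0|,\qquad \text{\rm(c)}\ \ d_*\le CD^T(x)
\]
holds at $x=X_{t_{k-1}}$ for at least $n/C$ indices $k$. In particular, {\rm(a)}, {\rm(b)} and {\rm(c)} hold at points $z_1$, $z_2$ and $z_3$, respectively, with $H(z_i)^2\le C\bar H^2$. Under Assumption \ref{A5} any $T>0$ may be used, with $C$ depending on $T$.
\end{lemma}

\begin{proof}
Let $\mathcal K\subset C(K)$ be a compact family, no member of which vanishes along the whole limiting path. Then $\int_0^1|F(x_t)|\,dt\ge2\delta$ for some $\delta>0$ and all $F\in\mathcal K$. By equicontinuity, $n^{-1}\sum_k|F(X_{t_{k-1}})|\ge\delta$ on $G_n$ for large $n$. As $\mathcal K$ is bounded, $|F(X_{t_{k-1}})|\ge\delta/2$ for at least $n/C$ indices.

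By Assumptions \ref{A2} and \ref{A4}, such a family is formed by the quotients $\{a(\cdot,\mu)-a(\cdot,\mu_0)\}/|\mu-\mu_0|$ and their limits $e\cdot\partial_\mu a(\cdot,\mu_0)$, $|e|=1$. With \eqref{eq:flow} this gives (a). The proof of (b) is the same.

For (c), let $\mathcal M$ consist of the quotients $(g_{\cdot,\alpha}-g_{\cdot,\alpha_0})/|\alpha-\alpha_0|$ and the limits $e\cdot\partial_\alpha g_{\cdot,\alpha_0}$, $|e|=1$. If $d_*>0$, then $(\kappa g_{\cdot,\alpha}-\kappa_ng_{\cdot,\alpha_0})/d_*$ belongs to the compact set
\[
\mathcal S=\{w_1g_{\cdot,\alpha}+w_2m:\ |w_1|+|w_2|=1,\ \alpha\in\bar\Theta_3,\ m\in\mathcal M\}\subset C(K;L^1).
\]
Every $\Sigma\in\mathcal S$ has $\Sigma_x\ne0$ at some point $x$ of the path. Indeed $\int\Sigma_x=w_1$, and if $w_1=0$ we use Assumption \ref{A4}. For that $x$, with a hat denoting the Fourier transform, consider
\[
B_\Sigma(x,\omega)=\hat\Sigma_x(\omega)-2\hat\Sigma_x(\omega/2)+\hat\Sigma_x(0).
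\]
Suppose that it vanishes for all $\omega\ge0$. The Riemann--Lebesgue lemma gives $\hat\Sigma_x(0)=0$, and then $\hat\Sigma_x(\omega)=2^{-j}\hat\Sigma_x(2^j\omega)\to0$ as $j\to\infty$. Since $\Sigma_x$ is real, this forces $\Sigma_x=0$, a contradiction. By compactness of $\mathcal S$, there is a single $T$ for which the functions $x\mapsto\sup_{0\le\omega\le T}|B_\Sigma(x,\omega)|$ form a family $\mathcal K$ as above. This proves (c).

Now let Assumption \ref{A5} hold. If $D_+=\R$, then $\Sigma_x$ has an exponential moment (for $\partial_\alpha g=g\,\partial_\alpha\psi$ use the Cauchy--Schwarz inequality), so $B_\Sigma(x,\cdot)$ is real analytic. If $D_+=(0,\infty)$, it extends continuously to a holomorphic function on the upper half-plane, and the reflection principle applies. In neither case can it vanish on an interval without vanishing identically. Hence any $T>0$ works.
\end{proof}

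We record two tools for the next lemmas. For bounded $F$, the identity $p-p_0=2\sqrt{p_0}(\sqrt p-\sqrt{p_0})+(\sqrt p-\sqrt{p_0})^2$ gives
\begin{equation}\label{eq:test}
|Q_{\vartheta,x}F-Q_{\vartheta_0,x}F|\le2H(x)\,(Q_{\vartheta_0,x}|F|^2)^{1/2}+\|F\|_\infty H(x)^2 .
\end{equation}
Let $\chi$ and $\chi_0$ be the characteristic functions of $Q_{\vartheta,x}$ and $Q_{\vartheta_0,x}$. Then $|\chi-\chi_0|\le4H(x)$, and $\chi/\chi_0=e^\ell$ with
\[
\ell(\omega)=i\omega\sqrt h\,s-\tfrac12\omega^2h(\beta^2-\beta_0^2)+D_x(\omega).
\]
Since $\ell$ is continuous and $\ell(0)=0$, it is the principal logarithm of $\chi/\chi_0$ as long as $|\chi/\chi_0-1|\le1/2$. Hence, for any $\Omega>0$,
\begin{equation}\label{eq:log}
8H(x)\le\min_{[0,\Omega]}|\chi_0|\quad\Longrightarrow\quad|\ell|\le2|\chi-\chi_0|/|\chi_0|\ \text{ on }[0,\Omega].
\end{equation}
The shift $s$ cancels in $\ell(\omega)-2\ell(\omega/2)$, so that
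\begin{equation}\label{eq:DT}
D^T(x)\le3\sup_{[0,T]}|\ell|+Ch|\beta-\beta_0| .
\end{equation}

\begin{lemma}\label{lem:low1}
Let $\kappa_n$ be bounded. For large $n$, on $G_n$ and for all $u\in\mathcal U_n$, $\ n\bar H^2\ge C^{-1}\min\{n,|u|^2\}$.
\end{lemma}

\begin{proof}
We may assume that $\bar H$ is below a small constant. On $[0,\sqrt n]$ we have $|\chi_0|\ge\exp(-\beta_0^2/2-2\kappa_n)\ge C^{-1}$. So \eqref{eq:log} applies with $\Omega=\sqrt n$ at the three points of Lemma \ref{lem:sep}. The choice $\omega=\sqrt n$ gives, at each of them,
\begin{equation}\label{eq:high}
|s|+|\beta-\beta_0|\le C(\bar H+d_*).
\end{equation}
For $\omega\le T$ we use \eqref{eq:test} with $F(y)=e^{i\omega y}-1$, for which $Q_{\vartheta_0,x}|F|^2\le C(h+\kappa_n)\le C\kappa_n$. At $z_3$, the bounds \eqref{eq:log} to \eqref{eq:high} then yield
\[
d_*\le C\{\sqrt{\kappa_n}\,\bar H+\bar H^2+h(\bar H+d_*)\}.
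\]
Since $h\le\sqrt{\kappa_n}$ and $h\to0$, it follows that $d_*\le C(\sqrt{\kappa_n}\,\bar H+\bar H^2)\le C\bar H$. Now \eqref{eq:high} at $z_1$ and $z_2$ gives $\sqrt h(|u_1|+|u_2|)\le C\bar H$. Finally,
\[
\sqrt h(|u_3|+|u_4|)=\sqrt{\kappa_n}|\alpha-\alpha_0|+2|\sqrt\kappa-\sqrt{\kappa_n}|\le C\min\{d_*/\sqrt{\kappa_n},\sqrt{d_*}\}\le C\bar H .
\]
In the last step we use the first entry of the minimum if $\bar H\le\sqrt{\kappa_n}$, and the second otherwise.
\end{proof}

\begin{lemma}\label{lem:low2}
Under Assumption \ref{A5}, let $\kappa_n\to\infty$ and $\kappa_n\le\tau'\log n$ with $\tau'<\tau$. There is $\eta>0$ such that, for every $\delta>0$ and all large $n$, we have $n\bar H^2\ge n^\eta$ on $G_n$ whenever $|\theta-\theta_0|+|\kappa-\kappa_n|\ge\delta$.
\end{lemma}

\begin{proof}
Choose $0<\eta<\min\{\frac12,\ 1-\tau',\ \frac32-(1+M_*)\tau'\}$. Take, along a subsequence, parameters $\vartheta$ and sample points in $G_n$ with $\bar H^2\le n^{\eta-1}$. We must show that $\theta\to\theta_0$ and $\kappa-\kappa_n\to0$.

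\emph{Step 1: the jump parameters.} The second moment bound gives $|\chi_0(\omega)|\ge\exp(-C\kappa_n\omega^2)$. Fix $T$ so small that $|\chi_0|\ge n^{-1/8}$ on $[0,T]$, and use Lemma \ref{lem:sep} with this $T$. Since $H(z_3)\le Cn^{-1/4}$, the bounds \eqref{eq:log} and \eqref{eq:DT} give $d_*\le Cn^{-1/8}$. Hence $\kappa-\kappa_n\to0$ and $\alpha\to\alpha_0$.

\emph{Step 2: the mass near zero.} We claim that for fixed $M$, uniformly in $x$,
\begin{equation}\label{eq:window}
Q_{\vartheta_0,x}(|Y|\le M\sqrt h)\le e^{-\kappa_n}+\sqrt h\,e^{-(1-M_*-o(1))\kappa_n}.
\end{equation}
Fix $t_0$ with $m=\int e^{t_0z}f_{\alpha_0}(z)\,dz<\infty$. Put $t=t_0/c(x,\alpha_0)$, $g=g_{x,\alpha_0}$ and $S_j=U_1+\dots+U_j$. Some $i\le j$ satisfies $tU_i\le tS_j/j$, and then $t(S_j-U_i)\ge-|tS_j|$. By symmetry and Markov's inequality, for a.e.\ $y$,
\[
g^{*j}(y)\le j\|g\|_\infty P(tS_{j-1}\ge-|ty|)\le Cje^{|ty|}m^{j-1}.
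\]
Sum over $j\ge1$ with the Poisson weights and convolve with $\varphi_{h\beta_0^2}$. The part of the law of $Y$ with $N\ge1$ then has density at most $C_{t_0}\kappa_ne^{-(1-m)\kappa_n}$ on $[-1,1]$. As $m$ can be taken arbitrarily close to $M_*$, \eqref{eq:window} follows.

\emph{Step 3: the continuous part.} Let $x$ be $z_1$ or $z_2$, and let $F$ be continuous with compact support and $\int F=0$. We split $Q_{\vartheta,x}F(\sqrt n\,Y)$ according to $N$. The densities $g_{x,\alpha}$ are bounded, so $N=1$ contributes $O(\kappa e^{-\kappa}\sqrt h)$. They also have bounded variation, so the densities $g_{x,\alpha}^{*2}$ are uniformly Lipschitz. The same is then true of the density of $Y$ given $N\ge2$. Since $\int F=0$, this part contributes $O(h)$. Using Step 1 and $he^{\kappa_n}\to0$, we get
\[
e^{\kappa_n}(Q_{\vartheta,x}-Q_{\vartheta_0,x})F(\sqrt n\,Y)=EF(s+\beta\xi)-EF(\beta_0\xi)+o(1).
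\]
By \eqref{eq:test} and \eqref{eq:window}, the modulus of the left side is at most
\[
C_F\big\{n^{\eta-1}\big(n^{\tau'}+n^{-1/2+(1+M_*)\tau'+o(1)}\big)\big\}^{1/2}+C_Fn^{\eta-1+\tau'}\longrightarrow0 .
\]
Let $(s^*,\beta^*,\beta_0^*)$ be a limit point of $(s,\beta,\beta_0)$, with $s^*\in[-\infty,\infty]$. Consider $\varphi_{\beta^{*2}}(\cdot-s^*)-\varphi_{\beta_0^{*2}}$, where the first term is zero if $s^*$ is infinite. This function is orthogonal to every $F$ as above. It is therefore constant, and being integrable it is zero. Thus $s\to0$ and $\beta-\beta_0\to0$.

By Lemma \ref{lem:sep}, $\sigma\to\sigma_0$ and $|\mu-\mu_0|=o(\eps\sqrt n)$. Since $\eps^2n\le\eps^2\lambda_n\to0$, also $\mu\to\mu_0$.
\end{proof}

\begin{lemma}\label{lem:up}
Under Assumption \ref{A5}, let $\liminf\kappa_n/\log n>\tau$ and $\vartheta=(\mu_0,\sigma,\alpha_0,\lambda_n)$. Then $\sup_xH(x)^2=o(h)$.
\end{lemma}

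\begin{proof}
Here $s=0$ and $\kappa=\kappa_n$. Put $g=g_{x,\alpha_0}$. Write the density of $Y$ as $A_\beta+B_\beta$, where $A_\beta=e^{-\kappa}\varphi_{h\beta^2}$ is the part with $N=0$. By the triangle inequality, it suffices to show that, uniformly in $x$ and $\beta$,
\begin{equation}\label{eq:two}
\|\sqrt{B_\beta}-\sqrt{B_{\beta_0}}\|_2^2=o(h),\qquad \|\sqrt{A_\beta+B_\beta}-\sqrt{B_\beta}\|_2^2=o(h).
\end{equation}

We first bound the Fisher information $\mathcal I(p)=\int p'^2/p$ of $p=g^{*4}$; see \cite{BCG} for finer results of this kind. Since $g$ has bounded variation, $\|p''\|_1+\|p'''\|_1\le C$. Hence $m(y)=\sup_{|z-y|\le1}|p''(z)|$ satisfies $\int m\le C$. For $|t|\le1$ we have $0\le p(y+t)\le p(y)+tp'(y)+t^2m(y)/2$. The choice $t=\pm\{p/(p+m)\}^{1/2}$ gives $p'^2/p\le3(p+m)$, so $\mathcal I(p)\le C$.

Convolution does not increase $\mathcal I$, and $\mathcal I(p^{*i})\le\mathcal I(p)/i$ by Stam's inequality \cite{St}. So $\mathcal I(g^{*j})\le C/j$ for $j\ge4$, and $H^2(g^{*j},g^{*j}(\cdot-z))\le Cz^2/j$. For $j=1,2,3$ this squared distance is at most $\|g-g(\cdot-z)\|_1\le C|z|$. Take $z=\sqrt h(\beta-\beta_0)\xi$ and use the joint convexity of $H^2$:
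\[
\|\sqrt{B_\beta}-\sqrt{B_{\beta_0}}\|_2^2\le C\sqrt h\,\kappa^3e^{-\kappa}+Ch/\kappa .
\]
This is $o(h)$ because $\tau\ge3/4$.

The second quantity in \eqref{eq:two} is at most $\int\min\{A_\beta,A_\beta^2/B_\beta\}\le e^{-\kappa}$, which is $o(h)$ if $\tau=1$. Let $\tau<1$. Then $M_*>1/2$, so $D_+=\R$. Let $\tilde Z$ be a compound Poisson process with unit intensity and jump density $f=f_{\alpha_0}$. We claim that, for fixed $M$, the absolutely continuous part of the law of $\tilde Z_\kappa$ has density at least $e^{-(1-M_*+o(1))\kappa}$ on $[-M,M]$.

Fix $\delta\in(0,1)$, and put $i=\lfloor(1-\delta)\kappa\rfloor$ and $j=\lceil\delta\kappa+M\rceil$. The Cram\'er transform of $\tilde Z_1$ equals $1-M_*$ at zero. The lower bound in Cram\'er's theorem \cite[Theorem 2.2.3]{DZ} therefore gives
\[
P(|\tilde Z_i|<\delta i)\ge e^{-(1-M_*+o(1))\kappa}.
\]
By Stirling's formula, $\tilde Z$ has exactly $j$ jumps in $(i,\kappa]$ with probability $e^{-o(\kappa)}$. With $f_*=\min_{[-2,2]}f>0$, induction on $j$ shows that $f^{*j}\ge f_*^j$ on $[-j,j]$. Multiplying these three bounds and letting $\delta\downarrow0$ proves the claim.

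As $c$ is bounded above and below, the claim gives $B_\beta\ge e^{-(1-M_*+o(1))\kappa}$ on $[-1,1]$. Hence
\[
\int\min\{A_\beta,A_\beta^2/B_\beta\}\le C\sqrt n\,e^{-(1+M_*-o(1))\kappa}+Ce^{-n/C}=o(h),
\]
because $(1+M_*)\tau=3/2$.
\end{proof}

\begin{lemma}\label{lem:max}
Let $R\ge1$. For $u,u'\in\mathcal U_n$ of norm at most $R$,
\begin{equation}\label{eq:incr}
\|L_n(u)^{1/r}-L_n(u')^{1/r}\|_{L^r(Q_{\vartheta_0})}\le CR|u-u'| .
\end{equation}
If $\mathcal A\subset\mathcal U_n\cap\{|u|\le R\}$ and $n\bar H^2\ge\Gamma\ge0$ on $G_n$ for all $u\in\mathcal A$, then
\[
Q_{\vartheta_0}\Big(G_n\cap\Big\{\sup_{\mathcal A}L_n\ge1\Big\}\Big)\le CR^Ce^{-\Gamma/C}.
\]
\end{lemma}

\begin{proof}
Move from $u$ to $u'$ along $u_t=u+te$, where $|e|=1$. The function $t\mapsto L_n(u_t)$ is positive and absolutely continuous. By Minkowski's inequality and a change of measure, \eqref{eq:incr} follows once $\partial_t\log L_n(u_t)$ has norm at most $CR$ in $L^r(Q_{\vartheta_n(u_t)})$.

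Under this law, $\partial_t\log L_n(u_t)$ is a sum of $n$ martingale differences. Each is the conditional expectation, given $Y$, of the complete data score
\[
\frac{\dot s\,\xi+\dot\beta(\xi^2-1)}{\beta}+\frac{e_3}{\sqrt{\lambda_n}}\cdot\sum_{i\le N}\partial_\alpha\psi(x,U_i,\alpha)+\frac{e_4}{\sqrt\lambda}(N-\kappa).
\]
Here $|\dot s|+|\dot\beta|\le C\sqrt h$, and we put $\dot s=0$ at the null set of $t$ where it does not exist. For $p\in\{2,r\}$, the two centered Poisson sums have $p$-th absolute moments at most $C(\kappa+\kappa^{p/2})$. Since $1\le\lambda\le4R^2\lambda_n$, the score has $p$-th absolute moment at most $CR^ph$. Rosenthal's inequality for martingales \cite[Theorem 2.12]{HH} now gives \eqref{eq:incr}.

Extend $L_n$ to the ball $\{|u|\le R\}$ by projecting onto its convex intersection with $\mathcal U_n$. This preserves \eqref{eq:incr}. Fix $0<\nu<1-(d+1)/r$. By Kolmogorov's criterion, the $\nu$-H\"older seminorm of $L_n^{1/r}$ on the ball has mean at most $CR$. For $\delta\le1$, take a $\delta$-net of $\mathcal A$ consisting of at most $(3R/\delta)^{d+1}$ points of $\mathcal A$. If $\sup_{\mathcal A}L_n\ge1$, then either $L_n^{1/r}\ge1/2$ at a point of the net, or the seminorm is at least $\delta^{-\nu}/2$. By Lemma \ref{lem:A1}(i), the probability in question is at most
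\[
C(R/\delta)^{d+1}e^{-\Gamma/2}+CR\delta^\nu .
\]
Take $\delta=e^{-\Gamma/(4d+4)}$.
\end{proof}

\subsection{Limit theorems}

\begin{lemma}\label{lem:path}
Consider a sequence of parameters $\vartheta$ along which $u_1,u_3,u_4$ are bounded, while $\sigma$ is arbitrary. Then the solution of \eqref{eq:sde} satisfies $\sup_t|X_t-x_t|\overset p\to0$, and $\|P_\vartheta-Q_\vartheta\|\to0$. Both statements remain true when $X$ and $P_\vartheta$ are defined with the original coefficients.
\end{lemma}

\begin{proof}
The martingale part of $X$ has variance at most $C\eps^2\lambda_n\to0$. The compensator of the jumps has rate $\eps\lambda\int yg_{x,\alpha}(y)\,dy$ at $x=X_t$. By the Cauchy--Schwarz inequality, $\int|y\,\partial_\alpha g_{x,\alpha}|\,dy\le C$. So this rate equals
\[
\eps\lambda\,c(x,\alpha_0)\int zf_{\alpha_0}(z)\,dz+O(\eps\sqrt{\lambda_n}),
\]
which tends to $\gamma c(x,\alpha_0)$ uniformly in $x$. Doob's and Gronwall's inequalities give the first statement, and Lemma \ref{lem:tv} gives the second. The original and modified solutions agree until they leave $K$, and the probability that they do so tends to zero.
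\end{proof}

We now choose $\delta_n\to0$ so slowly that $Q_{\vartheta_0}(G_n)\to1$. On $G_n$ and for large $n$, the flows $\Phi_t(X_{t_{k-1}},\mu)$, $t\le h$, stay in $K$ for all $\mu$. So the modification of the coefficients does not change $\Psi_n$ there. It therefore suffices to study the estimator under $Q_{\vartheta_0}$, with the modified coefficients.

\begin{lemma}\label{lem:tight}
There is a constant $M$ with $Q_{\vartheta_0}(|\hat u_n|>n^M)\to0$. If $\kappa_n$ is bounded, then $\hat u_n=O_p(1)$ under $Q_{\vartheta_0}$.
\end{lemma}

\begin{proof}
The coordinates $u_2,u_3,u_4$ are $O(n)$ on $\mathcal U_n$, so only $u_1$ matters for the first statement. For every $\vartheta$ we have $ES^2\le Cn^2$. Splitting $E\varphi_{h\beta^2}(y-S)$ according to whether $|S|>|y|/2$ gives
\[
p_\vartheta(x,y)\le C\sqrt n\min\{1,n^2/y^2\}.
\]
By Chebyshev's inequality, $\max_k|Y_k|\le n^2$ with probability tending to one. If $p_*$ is the standard Cauchy density, then $e^{-\Psi_n(\vartheta_0)}\prod_kp_*(Y_k)$ has mean one. Hence, with probability tending to one,
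\[
\Psi_n(\vartheta_0)\ge-n+\sum_k\log p_*(Y_k)\ge-5n\log n .
\]
On these events and $G_n$, let $|u_1|\ge n^M$ with $M\ge4$. By Lemma \ref{lem:sep}(a), at least $n/C$ of the residuals $Y_k-\sqrt h\,s$ exceed $n^{M-2}$ in modulus. Thus
\[
\Psi_n(\vartheta)\le n\log(C\sqrt n)-C^{-1}(2M-6)\,n\log n,
\]
where $C$ does not depend on $M$. For large $M$ this is less than $\Psi_n(\vartheta_0)$, which proves the first statement.

Let $\kappa_n$ be bounded. We have $L_n(\hat u_n)\ge1$. Apply Lemmas \ref{lem:low1} and \ref{lem:max} to the shells $j\le|u|\le j+1$ with $j\le\sqrt n$, and to the region $\sqrt n\le|u|\le n^M$. For an integer $R\ge1$ this gives
\[
\limsup_nQ_{\vartheta_0}(|\hat u_n|\ge R)\le C\sum_{j\ge R}j^Ce^{-j^2/C},
\]
which tends to zero as $R\to\infty$.
\end{proof}

In the next two lemmas, $u$ is fixed, $v=(u_3,u_4)$, and expectations refer to \eqref{eq:Y} with $\vartheta=\vartheta_0$. Put
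\begin{gather*}
\zeta=\frac{\xi\,u_1\cdot\partial_\mu a(x,\mu_0)+(\xi^2-1)\,u_2\cdot\partial_\sigma b(x,\sigma_0)}{\beta_0},\qquad
\Lambda=\Big(\sum_{i\le N}\partial_\alpha\psi(x,U_i,\alpha_0),\ N-\kappa_n\Big),\\
A=\sqrt h\,\zeta+\lambda_n^{-1/2}\,v\cdot\Lambda,\qquad \bar A=E[A\mid Y],\qquad
\bar w=\Big(\frac{dQ_{\vartheta_n(u),x}}{dQ_{\vartheta_0,x}}(Y)\Big)^{1/2}-1 .
\end{gather*}
Constants may now depend on $u$.

\begin{lemma}\label{lem:dqm}
We have $E\bar A=0$. Uniformly in $x$, $\ nE|\bar A|^r\to0$ and $nE(\bar w-\bar A/2)^2\to0$.
\end{lemma}

\begin{proof}
We have $EA=0$, $nEA^2\le C$ and $nE|A|^r\le C(h^{r/2-1}+\lambda_n^{1-r/2})\to0$. This gives the first two claims.

Let $1+w$ be the square root of the likelihood ratio of the complete data. It is a product $(1+w')(1+w'')$ of independent Gaussian and Poisson factors. By \eqref{eq:flow}, $s=\sqrt h(u_1\cdot\partial_\mu a+o(1))$, and also $\beta-\beta_0=\sqrt h(u_2\cdot\partial_\sigma b+o(1))$. Hence $E(w'-\sqrt h\,\zeta/2)^2=o(h)$.

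For the Poisson factor, let $\nu(dy)=\kappa_ng_{x,\alpha_0}(y)\,dy$. In $L^2(g_{x,\alpha_0})$ we have
\[
\phi:=\Big(\frac{\kappa g_{x,\alpha}}{\kappa_ng_{x,\alpha_0}}\Big)^{1/2}-1=\frac{u_3\cdot\partial_\alpha\psi+u_4+o(1)}{2\sqrt{\lambda_n}},
\]
so $m:=\int\phi^2d\nu=O(h)$. Put $\mathcal E=e^{-\int\phi\,d\nu}\prod_{i\le N}(1+\phi(U_i))$ and $\mathcal L=\sum_{i\le N}\phi(U_i)-\int\phi\,d\nu$. Then $1+w''=e^{-m/2}\mathcal E$. Direct computation gives $E\mathcal E=1$, $E\mathcal E^2=e^m$ and $E\mathcal E\mathcal L=E\mathcal L^2=m$. Therefore
\[
E(\mathcal E-1-\mathcal L)^2=e^m-1-m=O(h^2),\qquad E(\mathcal L-\lambda_n^{-1/2}v\cdot\Lambda/2)^2=o(h).
\]
Since $E(w'w'')^2=O(h^2)$, we conclude that $nE(w-A/2)^2\to0$. With the moment bounds for $A$, this also gives $nEw^2\le C$ and $nE[w^2;|w|>\delta]\to0$ for each $\delta\in(0,1)$.

It remains to condition on $Y$. We have
\[
(1+\bar w)^2=E[(1+w)^2\mid Y]=(1+E[w\mid Y])^2+\mathrm{Var}(w\mid Y).
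\]
Let $B=E[w^2\mid Y]$. Then $0\le\bar w-E[w\mid Y]\le\sqrt B$, and this difference is at most $B$ when $B\le1/4$. Its square is therefore at most $4B\min\{B,1\}$. Splitting $w^2$ at $|w|=\delta$ gives
\[
nE(\bar w-E[w\mid Y])^2\le4\delta^2\,nEw^2+8\,nE[w^2;|w|>\delta].
\]
Let $n\to\infty$ and then $\delta\to0$. Finally, $nE(E[w\mid Y]-\bar A/2)^2\to0$ by Jensen's inequality.
\end{proof}

\begin{lemma}\label{lem:info}
The matrix $J(x,\kappa)$ is continuous on $K\times[0,\infty)$, and $I(\kappa)$ is positive definite. If $\kappa_n\to\bar\kappa<\infty$, then, uniformly in $x$,
\[
nE\bar A^2\longrightarrow e^{-\bar\kappa}E\zeta^2+v^TJ(x,\bar\kappa)v .
\]
If $\kappa_n\to\infty$ and $v=0$, then $nE\bar A^2\to0$ uniformly in $x$.
\end{lemma}

\begin{proof}
\emph{Step 1: the matrix $J$.} In this step, let $N$ have any mean $\kappa>0$, with $\Lambda$ centered accordingly. On $\{N\ge1\}$, $S$ has density $\kappa q$ and $E[\Lambda\mid S]=(\dot q/q)(S)$. On $\{N=0\}$, which a.s.\ equals $\{S=0\}$, we have $\Lambda=(0,-\kappa)$. So $F(S):=E[v\cdot\Lambda\mid S]$ satisfies
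\begin{equation}\label{eq:J}
EF(S)^2=\kappa\,v^TJ(x,\kappa)v .
\end{equation}
The series defining $q$ and $\dot q$ are continuous maps of $(x,\kappa)$ into $L^1$. For bounded $\kappa$ we have $\int|\dot q/q|^rq\le\kappa^{-1}E|\Lambda|^r\le C$, and for $\kappa=0$ this integral is bounded by Assumption \ref{A3}. By Lemma \ref{lem:A3}, applied along a.e.\ convergent subsequences, $\dot q/\sqrt q$ is continuous in $L^2$. Hence $J$ is continuous.

Suppose that $v^TJ(x_t,\kappa)v=0$ for all $t$, with $\kappa>0$. The last term in $J$ gives $u_4=0$. The Fourier transform of $v\cdot\dot q$ is then $e^{\kappa(\hat g-1)}$ times that of $u_3\cdot\partial_\alpha g$. So $u_3^TI_3u_3=0$, and $v=0$. The matrix $I(0)$ is positive definite by Assumption \ref{A4}.

\emph{Step 2: the Gaussian score.} We show that, for any sequence $\kappa_n$ and uniformly in $x$,
\begin{equation}\label{eq:gauss}
E\big(E[\zeta\mid Y]-\zeta1_{\{N=0\}}\big)^2\to0 .
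\end{equation}
Put $g=g_{x,\alpha_0}$. The variable $\zeta$ is centered and independent of $(N,S)$. Hence, for measurable $G$ with $|G|\le1$,
\[
|E[\zeta1_{\{N\ge1\}}G(Y)]|=|E[\zeta1_{\{N\ge1\}}\{G(Y)-G(S)\}]|\le E\big[|\zeta|\,\|g(\cdot-\sqrt h\beta_0\xi)-g\|_1\big].
\]
The right side tends to zero uniformly, because the densities $g$ form a compact set in $L^1$. So $E[\zeta1_{\{N\ge1\}}\mid Y]\to0$ in $L^1$. Being bounded in $L^4$, it also tends to zero in $L^2$.

Next regard $\zeta$ as a function of $\xi$, and let $\zeta_M=\zeta1_{[-M,M]}$. Then
\[
E\big\{\zeta1_{\{N=0\}}-\zeta_M\big(Y/(\sqrt h\beta_0)\big)\big\}^2\le E[\zeta^2;|\xi|>M]+C_MP(N\ge1,\ |Y|\le M\beta_0\sqrt h).
\]
The last probability tends to zero by the uniform integrability of the densities $g$. Thus the $L^2$ distance from $\zeta1_{\{N=0\}}$ to the functions of $Y$ tends to zero, and \eqref{eq:gauss} follows. As $E[\zeta^21_{\{N=0\}}]=e^{-\kappa_n}E\zeta^2$, this proves the last statement of the lemma.

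\emph{Step 3: the jump score.} Let $\bar\kappa<\infty$. To obtain uniformity, we may let $x$ run through a convergent sequence in $K$. Define $F$ with $\kappa=\kappa_n$. Since $\xi$ is independent of the jumps, $E[v\cdot\Lambda\mid Y]=E[F(S)\mid Y]$. Let $G$ be bounded and Lipschitz with $G(0)=0$. Then $E\{G(Y)-G(S)\}^2\le C_Gh=o(\kappa_n)$, and
\[
\kappa_n^{-1}E\{G(S)-\kappa_nu_4-F(S)\}^2=\big\|(G-\kappa_nu_4)\sqrt q-v\cdot\dot q/\sqrt q\big\|_2^2 .
\]
By Step 1, the right side converges to its value at the limit of $(x,\kappa_n)$. That value can be made arbitrarily small, since such functions $G$ are dense in $L^2(q)$. Hence $E\{E[F(S)\mid Y]-F(S)\}^2=o(\kappa_n)$. With \eqref{eq:gauss} we obtain
\[
\sqrt n\,\bar A=\zeta1_{\{N=0\}}+\kappa_n^{-1/2}F(S)+o(1)\quad\text{in }L^2 .
\]
The two main terms are orthogonal, and \eqref{eq:J} completes the proof.
\end{proof}

\begin{lemma}\label{lem:lanQ}
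Let $\kappa_n\to\bar\kappa<\infty$. There are statistics $\Delta_n$ such that, under $Q_{\vartheta_0}$, $\Delta_n\overset d\to\mathcal N(0,I(\bar\kappa))$ and, for every $R$,
\[
\sup_{|u|\le R}\big|\log L_n(u)-u\cdot\Delta_n+\tfrac12u^TI(\bar\kappa)u\big|\overset p\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
For fixed $u$ we use a standard martingale argument (cf.\ \cite{Sw}). Let $\bar A_k$ and $\bar w_k$ be the values of $\bar A$ and $\bar w$ at $(x,Y)=(X_{t_{k-1}},Y_k)$, and let $E_{k-1}$ be the conditional expectation given the past. As $\bar A_k$ is linear in $u$, we can define $\Delta_n$ by $u\cdot\Delta_n=\sum_k\bar A_k$. Put $\varsigma=u^TI(\bar\kappa)u$.

Lemmas \ref{lem:path}, \ref{lem:dqm} and \ref{lem:info} give $\sum E_{k-1}\bar A_k^2\overset p\to\varsigma$ and $\sum E_{k-1}|\bar A_k|^r\to0$. The martingale central limit theorem \cite[Corollary 3.1]{HH} yields $u\cdot\Delta_n\overset d\to\mathcal N(0,\varsigma)$. The same two conditions give $\sum\bar A_k^2\overset p\to\varsigma$ and $\max_k|\bar A_k|\overset p\to0$. By Lemma \ref{lem:dqm}, it follows that $\max_k|\bar w_k|\overset p\to0$, that both $\sum\bar w_k^2$ and $\sum E_{k-1}\bar w_k^2$ tend to $\varsigma/4$, and that
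\[
2\sum(\bar w_k-E_{k-1}\bar w_k)=u\cdot\Delta_n+o_p(1).
\]
Since $E_{k-1}(1+\bar w_k)^2=1$, we have $2E_{k-1}\bar w_k=-E_{k-1}\bar w_k^2$. Therefore
\[
\log L_n(u)=2\sum\bar w_k-\sum\bar w_k^2+o_p(1)=u\cdot\Delta_n-\varsigma/2+o_p(1).
\]
By \eqref{eq:incr}, $L_n^{1/r}$ is tight in the space of continuous functions on the ball. So $L_n^{1/r}-\exp\{(u\cdot\Delta_n-\varsigma/2)/r\}$ tends to zero in probability, uniformly on the ball. The exponential is bounded away from zero there in probability, and we may take logarithms.
\end{proof}

\subsection{Proof of main results}

\subsubsection{Proof of Theorem \ref{thm:cons}}

(i) By passing to subsequences, we may assume that $\kappa_n$ is bounded or tends to infinity. In the first case, the result follows from $\hat u_n=O_p(1)$. In the second case, apply Lemma \ref{lem:max} to
\[
\mathcal A=\{u\in\mathcal U_n:\ |u|\le n^M,\ |\theta-\theta_0|+|\kappa-\kappa_n|\ge\delta\},
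\]
with $M$ from Lemma \ref{lem:tight} and $\Gamma=n^\eta$ from Lemma \ref{lem:low2}. The resulting bound $Cn^{CM}e^{-n^\eta/C}$ tends to zero. This proves consistency under $Q_{\vartheta_0}$, and Lemma \ref{lem:path} transfers it to $P_{\vartheta_0}$.

(ii) Let $\vartheta=(\mu_0,\sigma,\alpha_0,\lambda_n)$. Lemmas \ref{lem:up} and \ref{lem:A1}(ii) give $\|Q_\vartheta-Q_{\vartheta_0}\|\to0$. Lemma \ref{lem:path} applies to both $\vartheta$ and $\vartheta_0$, and the claim follows. \qed

\subsubsection{Proofs of Theorems \ref{thm:an} and \ref{thm:lan}}

Let $\bar\kappa<\infty$ and fix $u$. Let $p_0,p_u,q_0,q_u$ be densities of $P_{\vartheta_0},P_{\vartheta_n(u)},Q_{\vartheta_0},Q_{\vartheta_n(u)}$ with respect to a common measure. By Lemma \ref{lem:path}, both $q_0/p_0-1$ and $(p_u-q_u)/p_0$ tend to zero in $L^1(P_{\vartheta_0})$. Hence
\[
p_u/p_0=L_n(u)(1+o_p(1))+o_p(1)\quad\text{under }P_{\vartheta_0}.
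\]
The conclusions of Lemmas \ref{lem:tight} and \ref{lem:lanQ} also hold under $P_{\vartheta_0}$, again by Lemma \ref{lem:path}. This proves Theorem \ref{thm:lan}(i).

The matrix $I(\bar\kappa)$ is positive definite by Lemma \ref{lem:info}. Put $u_n^*=I(\bar\kappa)^{-1}\Delta_n$. Both $u_n^*$ and $\hat u_n$ are bounded in probability. So, with probability tending to one, Lemma \ref{lem:lanQ} gives
\[
0\le\log L_n(\hat u_n)-\log L_n(u_n^*)=-\tfrac12(\hat u_n-u_n^*)^TI(\bar\kappa)(\hat u_n-u_n^*)+o_p(1).
\]
Thus $\hat u_n=I(\bar\kappa)^{-1}\Delta_n+o_p(1)$. Moreover, $\lambda_n^{-1/2}(\hat\lambda_n-\lambda_n)$ differs from the last coordinate of $\hat u_n$ by $O_p(\lambda_n^{-1/2})$. This gives the first statement of Theorem \ref{thm:an}. The second follows from Theorem \ref{thm:lan}(i) and Le Cam's third lemma.

Finally, let $\bar\kappa=\infty$ and $u=(u_1,u_2,0,0)$. Lemmas \ref{lem:dqm} and \ref{lem:info} give $H(x)^2=E\bar w^2=o(h)$ uniformly in $x$. Theorem \ref{thm:lan}(ii) follows from Lemmas \ref{lem:A1}(ii) and \ref{lem:path}. \qed

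\subsubsection{Proof of Corollary \ref{cor}}

Both existence statements follow from Theorem \ref{thm:an}. If $\bar\kappa=\infty$, Theorem \ref{thm:lan}(ii) would make the limit law of a regular estimator invariant under all translations of the $\mu$-coordinate. No probability law has this property. If $0<\bar\kappa<\infty$, the convolution theorem shows that the $\mu$-marginal of the limit law has $\mathcal N(0,e^{\bar\kappa}I_1^{-1})$ as a convolution factor. It therefore cannot be $\mathcal N(0,I_1^{-1})$. \qed

\section{Examples}\label{sec:ex}

We check Assumptions \ref{A3} and \ref{A5} and compute $\tau$. Identifiability depends on the coefficients and has to be checked separately. Let $c$ and $\partial_\alpha c$ be continuous on $K\times\bar\Theta_3$, with $c>0$, and let the parameters of $f_\alpha$ range over a compact subset of their natural open domain. With $z=y/c(x,\alpha)$,
\[
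\partial_\alpha\psi(x,y,\alpha)=(\partial_\alpha\log f_\alpha)(z)-\Big(1+\frac{zf_\alpha'(z)}{f_\alpha(z)}\Big)\partial_\alpha\log c(x,\alpha).
\]
For a smooth family with bounded second moments, Assumption \ref{A3} therefore holds if
\[
B_\alpha(z)=|\partial_\alpha\log f_\alpha(z)|+|zf'_\alpha(z)/f_\alpha(z)|
\]
has moments of every order under $f_\alpha$, bounded in $\alpha$. All densities below are unimodal, so their total variation is $2\sup f_\alpha$.

\subsection{Examples with $D_+=\R$}

\begin{example}[Normal distribution]
For $\mathcal N(\alpha_1,\alpha_2^2)$ we have $B_\alpha(z)\le C(1+z^2)$, and both assumptions hold. At the true parameter, $M_*=\exp\{-\alpha_1^2/(2\alpha_2^2)\}$. So $\tau=3/4$ for centered jumps. The threshold increases with $|\alpha_1|/\alpha_2$, and $\tau=1$ exactly when $\alpha_1^2\ge2\alpha_2^2\log2$.
\end{example}

\begin{example}[Student distribution]
For a location-scale Student family with more than two degrees of freedom, $B_\alpha(z)\le C\log(2+|z|)$. Assumption \ref{A3} holds, so Theorems \ref{thm:an} and \ref{thm:lan} apply. The moment condition of \cite{KS} excludes this family.
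\end{example}

\subsection{Examples with $D_+=(0,\infty)$}

In this case $M_*=0$ and $\tau=1$.

\begin{example}[Gamma and Weibull distributions]
Here $B_\alpha(z)\le C(1+z^C)(1+|\log z|)$. Assumption \ref{A3} holds for every positive shape parameter, so Theorems \ref{thm:an} and \ref{thm:lan} cover densities that are unbounded at zero. In \cite{KS} the shape must exceed one. Assumption \ref{A5} holds if the shape is at least one, which includes the exponential family.
\end{example}

\begin{example}[Inverse Gaussian and log-normal distributions]
The bounds are $B_\alpha(z)\le C(z+1/z)$ and $B_\alpha(z)\le C(1+\log^2z)$, respectively. The densities are bounded, and both assumptions hold.
\end{example}

\appendix
\section{Appendix}

The first lemma is a discrete form of known estimates for Hellinger processes (cf.\ \cite[Chapter V]{JS}).

\begin{lemma}\label{lem:A1}
Let $P$ and $Q$ be laws of a finite real sequence. Let $H_k$ be the Hellinger distance between their conditional laws of the $k$-th term, given the earlier terms.
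\begin{enumerate}[label=\rm(\roman*)]
\item If $\sum_kH_k^2\ge\Gamma$ on an event $B$, then $E_P[(dQ/dP)^{1/2};B]\le e^{-\Gamma/2}$.
\item For $\delta>0$, $\ \|P-Q\|\le\sqrt\delta+P(\sum_kH_k^2>\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The geometric mean of the two $k$-th kernels has mass $1-H_k^2/2$. Normalizing these means, arbitrarily where the mass is zero, gives a probability $\Pi$ with
\[
\sqrt{dP\,dQ}=\prod_k(1-H_k^2/2)\,d\Pi .
\]
This proves (i). For (ii), let $P'$ use the $k$-th kernel of $P$ while $\sum_{j\le k}H_j^2\le\delta$, and that of $Q$ afterwards. This rule depends only on the earlier terms. The laws $P$ and $P'$ agree on $\{\sum_kH_k^2\le\delta\}$, so $\|P-P'\|\le P(\sum_kH_k^2>\delta)$. The displayed identity for the pair $(P',Q)$ gives $\int\sqrt{dP'\,dQ}\ge1-\delta/2$, that is, $H^2(P',Q)\le\delta$.
\end{proof}

\begin{lemma}\label{lem:A2}
Let $V$ have a density $f$ that is positive and $C^1$ on $D_+$ and zero elsewhere, where $D_+$ is $\R$ or $(0,\infty)$. Let $j\in\{0,1\}$, and suppose that
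\[
B^2=\int_{D_+}(1+|z|)^{2j}\big(1+|zf'(z)/f(z)|^2\big)f(z)\,dz<\infty .
\]
Let $T$ be Lipschitz, with $T(0)=0$, $M^{-1}\le T'\le M$ and $|T'(z)-1|\le\eta(1+|z|)^j$ a.e. Then the Hellinger distance between the laws of $T(V)$ and $V$ is at most $C_MB\eta$.
\end{lemma}

\begin{proof}
The distance is invariant under the bijection $T^{-1}$, so it equals $\|\sqrt{f(T)T'}-\sqrt f\|_2$. For $t\in[0,1]$, the map $T_t(z)=(1-t)z+tT(z)$ is a bijection of $D_+$. For a.e.\ $z\in D_+$,
\[
\partial_t\sqrt{f(T_t)T_t'}=\frac12\Big\{\frac{f'}{f}(T_t)\,(T(z)-z)+\frac{T'-1}{T_t'}\Big\}\sqrt{f(T_t)T_t'} .
\]
We have $|T(z)-z|\le\eta|z|(1+|z|)^j$ and $|z|\le M|T_t(z)|$. After the substitution $y=T_t(z)$, the $L^2$ norm of the derivative is at most $C_MB\eta$. Integrate over $t$.
\end{proof}

\begin{lemma}\label{lem:A3}
Let $0\le q_j\to q$ in $L^1$, let $F_j\to F$ a.e., and let $\sup_j\int|F_j|^rq_j<\infty$ for some $r>2$. Then $F_j\sqrt{q_j}\to F\sqrt q$ in $L^2$.
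\end{lemma}

\begin{proof}
It suffices to treat real-valued functions. By Fatou's lemma, $\int|F|^rq<\infty$. Clipping $F_j$ and $F$ at $\pm M$ changes the two sides by $O(M^{1-r/2})$ in $L^2$, uniformly in $j$. For the clipped functions, use $\sqrt{q_j}\to\sqrt q$ in $L^2$ and dominated convergence.
\end{proof}

\end{document}
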